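# How Many Experts Make Ordering Hard?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Cohen, Schapire and Singer, instances are ordered so as to agree best with a weighted combination of $N$ ranking experts, each of which scores on a fixed scale $S$. This is easy when $|S|=2$ and NP-hard when $|S|\ge 3$. We determine how the cost grows with the number of experts. For $k=|S|\ge3$, we give an exact algorithm whose running time is $2^{O(k^N/\sqrt N)}$ times a polynomial. Our main result is that this exponent is optimal up to a constant factor, under the Exponential Time Hypothesis, whenever $k$ is odd or the experts may abstain. For these scales, $n$ instances can be ordered optimally in polynomial time with $\log_k\log n+\frac12\log_k\log\log n+O(1)$ experts, and the $O(1)$ cannot be replaced by any function tending to infinity. For the remaining scales we determine the exponent up to a factor polynomial in $N$. We also show that a doubly exponential dependence on $N$ is needed even with equal weights.

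## 1. Introduction

Cohen, Schapire and Singer (1999) learn to order in two stages. The first stage assigns weights to $N$ ranking experts, and the second looks for the total order that agrees best with their weighted opinions. The difficulty of the second stage depends on the set $S$ of scores that an expert may assign. With two scores, sorting solves the problem (their Theorem 4). With three, one of which may be an abstention, it is NP-complete (their Theorem 3).

Their hardness proof introduces new experts for every constraint that it encodes. In applications, however, a few search engines or reviewers often grade a great many items. It is therefore natural to ask how far the tractable case extends when there are few experts.

With $k=|S|$ scores there are only $k^N$ possible score vectors, and instances with the same vector can be kept together. Dynamic programming over sets of vectors thus takes time $2^{O(k^N)}$, up to a polynomial factor. As far as we know, earlier reductions give lower bounds that are at most singly exponential in $N$.

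We close this gap. We first improve the exponent to $O(k^N/\sqrt N)$, which is not difficult. We then show that an exponent of $o(k^N/\sqrt N)$ would refute the Exponential Time Hypothesis. The lower bound covers every scale that allows abstention and every scale of odd size. In particular, it covers both of the three-element scales treated by Cohen et al., as well as five-star ratings. It also locates the number of experts at which polynomial time becomes impossible, up to an additive constant.

The algorithm is given in Sec. 3, and the lower bound in Secs. 4 and 5. Sec. 6 gives weaker bounds for the other scales and for equal weights. Earlier work, including the sources of the tools we use, is discussed in Sec. 7.

## 2. Preliminaries

Fix a set $S$ of $k\ge3$ *scores*. It consists of real numbers, called *ranked* scores, and possibly the abstention symbol $\perp$. Let $\sigma(s,t)$ be $1$ if $s>t$, $-1$ if $s<t$, and $0$ if $s=t$ or either score is $\perp$. Constants in asymptotic notation may depend on $S$.

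An input $I$ consists of a set $X$ of $n$ instances, experts $f_1,\dots,f_N:X\to S$, and positive rational weights $w_1,\dots,w_N$, which we do not normalize. We write $|I|$ for its length. The *type* of an instance $u$ is $(f_1(u),\dots,f_N(u))$. The *margin* between two types, or between instances of those types, is
$$M(x,y)=\sum_i w_i\,\sigma(x_i,y_i).$$
The value of a total order $\rho$ on $X$ is
$$\mathrm{VAL}(\rho)=\sum_{u\text{ above }v}M(u,v),$$
and $\mathrm{OPT}(I)$ is the largest value of any order.

The preference function of Cohen et al. is $\mathrm{PREF}=\frac12+M/(2\sum_i w_i)$. Their objective AGREE is therefore $n(n-1)/4+\mathrm{VAL}/(2\sum_i w_i)$, and it has the same maximizers as VAL. We state lower bounds for computing OPT. They apply equally to finding an optimal order and, by binary search, to the decision problem.

We need two standard tools.

**Lemma 1** *Let $M$ be any antisymmetric function on types, and partition $X$ into groups, each containing instances of a single type. Then some optimal order ranks every group consecutively.*

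**Proof:** Take an optimal order and a group. Margins within the group vanish, so each member's contribution depends only on its position among the nonmembers. Move all members next to the one with the largest contribution. This does not lower the value or split a group that was already consecutive. Repeat for each group. $\square$

**Lemma 2** *Suppose that each instance has a class in a finite set $\Gamma$, and let $K$ be a rational antisymmetric function on $\Gamma$. There are at most $|\Gamma|^2$ weighted experts, with scores depending only on the class, whose margin is $K$. If $K$ takes values in $\{0,\pm1\}$, all weights are $\frac12$.*

**Proof:** For each pair with $K(\gamma,\gamma')>0$, use two experts of weight $K(\gamma,\gamma')/2$. If $\perp\in S$, both rank $\gamma$ above $\gamma'$ and abstain elsewhere. Otherwise, name three of the scores $0<1<2$. The first expert gives $\gamma$, $\gamma'$ and the remaining classes the scores $2,1,0$, and the second gives them $1,0,2$. $\square$

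We also need a counting fact. Let $\lambda(s)=\sum_{t\in S}\sigma(s,t)$, and let $Z_a=\{x\in S^a:\sum_i\lambda(x_i)=0\}$. Then
$$|Z_a|=\Omega(k^a/\sqrt a)\qquad\text{for even }a. \tag{1}$$
Indeed, for uniformly random $x$, the sums over the two halves of the coordinates are independent and have the same symmetric distribution $p$. Thus $\Pr[x\in Z_a]=\sum_t p(t)^2$. By Chebyshev's inequality, $O(\sqrt a)$ integers carry half the mass of $p$. The Cauchy–Schwarz inequality now gives Eq. (1).

Finally, we use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001): for some $\delta>0$, no algorithm decides 3-SAT with $v$ variables and $e$ clauses in time $O(2^{\delta(v+e)})$.

## 3. Ordering with Few Experts

Write $x\succeq y$ if, for every $i$, either $x_i=y_i$ or $\sigma(x_i,y_i)=1$. The algorithm searches only among orders that respect this partial order.

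**Theorem 1** *An optimal order can be found in time $2^{O(k^N/\sqrt N)}|I|^{O(1)}$.*

**Proof:** Let $t$ be a real function on types that is strictly increasing with respect to $\succeq$, and put $M'(x,y)=M(x,y)+\delta(t(x)-t(y))$. For small $\delta>0$, every order that is optimal for $M'$ is optimal for $M$.

Suppose that $v$ is ranked above $u$, although the type of $u$ strictly dominates that of $v$. Exchanging them changes the $M'$-value by
$$2M'(u,v)+2\sum_{z\text{ between them}}\bigl(M'(u,z)-M'(v,z)\bigr)>0 .$$
By Lemma 1 applied to $M'$, some optimal order therefore keeps each type together and lists the types in a linear extension of $\succeq$.

Let $n_x$ be the number of instances of type $x$. For each upward closed subset $J$ of the types that occur, compute
$$\mathrm{best}(J)=\max_{x\text{ minimal in }J}\Bigl(\mathrm{best}(J\setminus\{x\})+\sum_{y\in J}n_yn_xM(y,x)\Bigr),$$
starting from $\mathrm{best}(\emptyset)=0$. This finds the best linear extension.

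It remains to count the upward closed subsets of $S^N$. Choose two ranked scores, and partition $S^N$ into Boolean cubes by fixing the positions and values of all other scores. Hansel (1966) proved that a $d$-dimensional cube has at most $3^{\binom d{\lfloor d/2\rfloor}}$ upward closed subsets. Since $\binom d{\lfloor d/2\rfloor}\le 2^d/\sqrt{d+1}$, the base-3 logarithm of our count is at most $k^N\,\mathbb E[(d+1)^{-1/2}]$, where $d$ is binomial with parameters $N$ and $2/k$. The theorem follows from Jensen's inequality and $\mathbb E[1/(d+1)]\le k/(2(N+1))$. $\square$

## 4. Encoding Equations in an Ordering Problem

To match Theorem 1, we must encode $\Omega(k^N/\sqrt N)$ Boolean variables. Each wasted expert costs a factor of $k$ in this number. We will therefore use almost all of the experts to give each variable an *address*, and only a constant number for everything else. The formula itself will be stored in the numbers of instances of the various types.

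### 4.1 Address Systems

An *address system of size $m$* has three parts.

1. There are $r$ experts, with weights $w_1,\dots,w_r$ and margin $M_0$ on $S^r$.

2. There is a binary tree whose nodes are elements of $S^r$, such that
$$M_0(x,y)\ \begin{cases}\ge1&\text{if $x$ is in the left subtree of }y,\\ \le-1&\text{if $x$ is in the right subtree of }y.\end{cases} \tag{2}$$
This forces the nodes to be distinct.

3. There is a set $A$ of $m$ leaves, and there are positive integers $\nu_i(s)$ whose sum $T=\sum_{s\in S}\nu_i(s)$ is the same for all $i$, such that
$$\sum_{i=1}^r w_i\sum_{s\in S}\nu_i(s)\,\sigma(x_i,s)=0\qquad\text{for all }x\in A. \tag{3}$$

The tree will give each address its own place in an optimal order. Eq. (3) will let us offer it several equally good places.

We say that $S$ *has address systems with $r(m)$ experts*, where $r(m)=O(\log m)$, if a system of size $m$ with at most $r(m)$ experts can be built in time polynomial in $m$. We also require the depth of the tree and the bit lengths of $T$ and the weights to be polylogarithmic in $m$.

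We use Eq. (3) only as follows. Let $Y$ be a multiset of nodes. For each $i$, form a column containing $(|Y|+2)\nu_i(s)$ copies of each score $s$, and delete one copy of $y_i$ for each $y\in Y$. The columns have equal length. Their rows form a multiset $F$ of $(|Y|+2)T-|Y|$ elements of $S^r$, and
$$\sum_{y\in Y}M_0(x,y)+\sum_{y\in F}M_0(x,y)=0\qquad\text{for all }x\in A. \tag{4}$$

### 4.2 The Construction

Fix a constant $q$. Suppose we are given an address system and nonnegative integers $c_{j,x}$, not all zero, for $1\le j\le q$ and $x\in A$. We will encode the problem of minimizing
$$\Phi(\varepsilon)=\sum_{j=1}^q\Bigl(\sum_{x\in A}c_{j,x}\varepsilon_x\Bigr)^2\qquad\text{over }\varepsilon\in\{\pm1\}^A .$$
Let $R$ be $4q+2$ times the number of nodes of the tree, and put
$$C=4\sum_{j,x}c_{j,x},\qquad \Delta=1+\Bigl\lceil\sum_{i\le r}w_i\Bigr\rceil,\qquad G=\Delta C^2,\qquad B=\Delta R .$$

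Each instance has an address in $S^r$ and a class. Four instances, called *fences*, will cut the order into zones $1,\dots,5$ from top to bottom. Every other class has a set of *allowed* zones. The instances come in the following groups.

* **Pivots.** For each $z\in\{1,3,5\}$ and each internal node $y$, there is a group with address $y$, class $H_z$ and size $GB^{\mathrm{height}(y)}$. Leaves have height $0$. The allowed zone is $z$.

* **Switches.** For each $z\in\{1,3,5\}$ and $x\in A$, there are two groups with address $x$ and size $G$, of classes $U_z$ and $V_z$. Together they form a switch. The allowed zone is $z$.

* **Wires.** For each $c_{j,x}>0$ and each sign $\eta\in\{\pm1\}$, there are two groups with address $x$ and size $c_{j,x}$. One has class $P_j^\eta$ and allowed zones $\{1,3\}$. The other has class $Q_j^\eta$ and allowed zones $\{3,5\}$. The total size of the wires is $C$.

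* **Fences and fillers.** Let $Y$ be the multiset of addresses of the pivot and switch instances of one zone, and take $F$ as in Eq. (4). Remove two elements $y',y''$ from $F$, leaving $F'$. The fences $E_1,\dots,E_4$ have addresses $y',y'',y',y''$, and each is its own class. For each $z\in\{2,4\}$ there is one filler for each element of $F'$, with that address, class $D_z$ and allowed zone $z$. Fences and fillers are groups of size one.

Let $n$ be the total number of instances, and put $\Lambda=9\Delta n^2$. For a class $\gamma$ that is not a fence, let $\chi_\gamma$ be the indicator function of its allowed zones. Define
$$\begin{aligned}
K(E_i,E_{i'})&=\Lambda^2&&\text{for }i<i',\\
K(E_i,\gamma)&=\Lambda\,(\chi_\gamma(i+1)-\chi_\gamma(i))&&\text{for $\gamma$ not a fence},\\
K(U_z,\gamma)=K(\gamma,V_z)&=\eta&&\text{for $\gamma$ a wire class of sign }\eta,\\
K(P_j^\eta,Q_j^\eta)&=1 .
\end{aligned}$$
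Extend $K$ antisymmetrically, and let it be zero on all other pairs. By Lemma 2, $O(q^2)$ further experts make the margin between $(x,\gamma)$ and $(y,\gamma')$ equal to $M_0(x,y)+K(\gamma,\gamma')$.

Call this input $I$. Let $I'$ be the input consisting of $F'$ alone, with the $r$ address experts. Both inputs have at least $C$ instances, since $|F'|\ge|Y|\ge G$. Both have length at most $C^2\,2^{\mathrm{polylog}\,m}$, and can be written down in time polynomial in this bound.

### 4.3 The Value of an Optimal Order

**Theorem 2** *There is a number $\kappa$, computable in time polynomial in $|I|$, such that*
$$\mathrm{OPT}(I)=\kappa+2\,\mathrm{OPT}(I')-\tfrac12\min_\varepsilon\Phi(\varepsilon).$$

**Proof:** By Lemma 1, there is an optimal order $\rho$ in which all groups are consecutive. We determine its structure in four steps.

*Step 1: The zones are respected.* The value of any order has the form $\Lambda^2a_2+\Lambda a_1+a_0$, where the first two terms come from the first two lines in the definition of $K$. Here $a_2$ and $a_1$ are integers, $|a_1|\le4n$, and $|a_0|\le\Delta n^2/2$. By the choice of $\Lambda$, the order $\rho$ maximizes $(a_2,a_1,a_0)$ lexicographically.

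The fences therefore appear in the order $E_1,\dots,E_4$. An instance of class $\gamma$ in zone $z$ then contributes
$$(\chi_\gamma(z)-\chi_\gamma(1))-(\chi_\gamma(5)-\chi_\gamma(z))$$
to $a_1$. This is largest exactly when $z$ is allowed, so every group lies in an allowed zone.

*Step 2: Zones 1, 3 and 5 are sorted by address.* Fix one of these zones. It contains at most $R$ groups. Let $\rho^*$ be obtained by sorting them according to the left-to-right (in-order) position of their addresses in the tree, keeping the relative order of groups with equal addresses.

Call a pair of groups *inverted* if $\rho$ and $\rho^*$ order it differently. If $g$ precedes $g'$ in $\rho^*$, the *gain* of the pair is $|g||g'|M(g,g')$. Thus $\mathrm{VAL}(\rho^*)-\mathrm{VAL}(\rho)$ is twice the total gain of the inverted pairs.

Call an inverted pair *direct* if one address $y$ is an ancestor of the other. The group at $y$ is then the pivot $p_y$, and $K$ vanishes on the pair. By Eq. (2), a direct pair $\{g,p_y\}$ has gain at least $|g||p_y|$.

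Now let $\{g,g'\}$ be any other inverted pair, and let $y$ be the lowest common ancestor of its addresses. The pivot $p_y$ lies between $g$ and $g'$ in $\rho^*$. Hence it forms an inverted pair with at least one of them, say $g$. Charge $\{g,g'\}$ to the direct pair $\{g,p_y\}$. Since $|g'|\le|p_y|/B$, the absolute gain of $\{g,g'\}$ is at most
$$\Delta|g||g'|\le|g||p_y|/R .$$
Each direct pair is charged fewer than $R$ times. So the total gain is positive if any pair is inverted, and optimality gives $\rho=\rho^*$.

*Step 3: Every wire lies inside a switch of its own sign.* Call an order with consecutive groups *tidy* if it has the properties established in Steps 1 and 2. We compare the values of tidy orders.

Pairs that involve no wire contribute a constant, plus the values of the two orders on the fillers. Here we use the fact that the two halves of a switch have margin zero. The orders on the fillers affect nothing else, so they contribute $2\,\mathrm{OPT}(I')$ in $\rho$.

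Next consider a wire with address $x$, paired with all instances outside the wires. Since $M_0(x,x)=0$, its position among the groups with address $x$ does not affect the contribution of $M_0$. If it moves from zone $z$ to zone $z+2$, it passes

* the pivots and switches of zone $z$ with addresses after $x$,
* two fences and the fillers between them, and
* the pivots and switches of zone $z+2$ with addresses before $x$.

Apart from copies of $x$, the addresses passed are exactly those in $Y$ and $F$. By Eq. (4), the contribution of $M_0$ is the same in all tidy orders. So is the contribution of $K$ between the wire and the fences.

It remains to consider $K$ between the wire and the switches. Say that a switch has *state* $+1$ if its $U$ half is above its $V$ half, and state $-1$ otherwise. The contributions of the two halves cancel unless the wire lies between them, which can happen for at most one switch. In that case a wire $g$ of sign $\eta$ receives $2G|g|$ if the state is $\eta$, and $-2G|g|$ otherwise. Call the wire *satisfied* if it receives $2G|g|$.

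For every $\varepsilon\in\{\pm1\}^A$ there is a tidy order that satisfies all wires. Give the switch at $x$ state $\varepsilon_x$ in zone 3 and state $-\varepsilon_x$ in zones 1 and 5, and put each wire inside the allowed switch whose state is its sign. An unsatisfied wire loses at least $2G$. All pairs of wires together contribute at most $\Delta C^2/2=G/2$ in absolute value. Hence $\rho$ satisfies every wire.

*Step 4: The pairs of wires compute $\Phi$.* Take any tidy order that satisfies every wire, and let $\varepsilon_x$ be the state of the switch at $x$ in zone 3. The wires of classes $P_j^{+1}$ and $P_j^{-1}$ at $x$ lie in switches of opposite states. So the one of sign $\varepsilon_x$ is in zone 3, and the other is in zone 1. The same holds for $Q_j^{\pm1}$, with zone 5 in place of zone 1.

In particular, the number of wire instances with a given address in a given zone does not depend on $\varepsilon$. The contribution of $M_0$ between wires is therefore constant.

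Put $C_j=\sum_xc_{j,x}$ and $\mu_j^\eta=\sum_{x:\varepsilon_x=\eta}c_{j,x}$. A wire of class $P_j^\eta$ is above a wire of class $Q_j^\eta$ whenever they are not both in zone 3. Such pairs contribute $C_j^2-(\mu_j^\eta)^2$ through $K$.

Within zone 3, the pair with addresses $(x,x')$ cancels the pair with addresses $(x',x)$ for $x\ne x'$. The pair with addresses $(x,x)$ contributes at most $c_{j,x}^2$. These last bounds are attained simultaneously by putting the $P$ wires above the $Q$ wires inside each switch. Summing over $\eta$, the best contribution for index $j$ is
$$2C_j^2+\sum_xc_{j,x}^2-(\mu_j^{+1})^2-(\mu_j^{-1})^2=\tfrac32C_j^2+\sum_xc_{j,x}^2-\tfrac12\Bigl(\sum_xc_{j,x}\varepsilon_x\Bigr)^2 .$$
Summing over $j$ gives the stated formula.

To compute $\kappa$, build the order just described for an arbitrary $\varepsilon$ and arbitrary orders on the fillers. Take its value, subtract the values of the two filler orders, and add $\Phi(\varepsilon)/2$. $\square$

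### 4.4 From Equations to Satisfiability

**Theorem 3** *Suppose that $S$ has address systems with $r(m)$ experts. Suppose also that $\mathrm{OPT}$ can be computed in time $2^{\tau(N)}|I|^{O(1)}$, where $\max_{N\le r(m)+c}\tau(N)=o(m)$ for every constant $c$. Then ETH is false.*

**Proof:** Take a formula with $v$ variables and $e$ clauses of three literals each, with repetitions allowed. Introduce $m=2v+2e+1$ unknowns in $\{\pm1\}$: one for each literal, two for each clause, and one more, $\varepsilon_0$. For each variable $y$, and for each clause $\ell_1\vee\ell_2\vee\ell_3$ with its own unknowns $\varepsilon',\varepsilon''$, require
$$\varepsilon_y+\varepsilon_{\neg y}=0,\qquad \varepsilon_{\ell_1}+\varepsilon_{\ell_2}+\varepsilon_{\ell_3}+\varepsilon'+\varepsilon''+\varepsilon_0=0 .$$
Negating a solution gives another, so we may assume $\varepsilon_0=-1$. A clause equation can then be met exactly when one of its literals is $+1$. Thus the system is solvable if and only if the formula is satisfiable.

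Divide the equations into $q$ batches of at most $\lceil m/q\rceil$ each. Add up each batch with multipliers $1,7,7^2,\dots$. Every left-hand side lies in $[-6,6]$, so such a sum vanishes only if all its terms do. Identify the unknowns with $A$, and let $c_{j,x}$ be the coefficients of the $j$-th sum. The formula is satisfiable if and only if $\min\Phi=0$.

Some batch contains at least $m/(3q)$ equations, so
$$7^{m/(3q)-1}\le C\le4q\cdot7^{\lceil m/q\rceil}. \tag{5}$$
For fixed $q$ and large $m$, the inputs $I$ and $I'$ therefore have length at most $2^{6m/q}$. They have at most $r(m)+O(q^2)$ experts. By Theorem 2, we can decide satisfiability in time $2^{dm/q+o(m)}$, where $d$ does not depend on $q$. Taking $q$ large contradicts ETH. $\square$

## 5. The Algorithm is Optimal

We now build address systems with $\Omega(k^r/\sqrt r)$ addresses. The main obstacle is ties, since the tree cannot split a set of types whose mutual margins all vanish. The two kinds of scale need different remedies.

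### 5.1 Scales of Odd Size

Here we perturb the weights to remove all ties, and then undo the perturbation in Eq. (3).

**Lemma 3** *If $\perp\notin S$ and $k$ is odd, then $S$ has address systems with $\log_km+\frac12\log_k\log m+O(1)$ experts.*

**Proof:** We may take $S=\{-b,\dots,b\}$, so that $\lambda(s)=2s$. Let $r$ be even, and put $W=b2^r$ and $w_i=W+2^{i-1}$. A nontrivial combination of $1,2,\dots,2^{r-1}$ with coefficients in $\{0,\pm1\}$ is nonzero and smaller than $W$ in absolute value. Hence $M_0(x,y)$ is a nonzero integer whenever $x\ne y$, and its signs define a tournament on $Z_r$.

In any tournament, at most $2d+1$ vertices have out-degree at most $d$, and likewise for in-degree. Taking $d=\lfloor(p-3)/4\rfloor$ shows that a tournament on $p\ge3$ vertices has a vertex with both degrees at least $(p-2)/4$.

Make such a vertex $y$ the root. Put the vertices $x$ with $M_0(x,y)>0$ on its left and the rest on its right, and recurse. For $p\le2$, choose any root. The resulting tree satisfies Eq. (2) and has depth $O(r)$. Both subtrees are nonempty when $p\ge3$, so by induction there are at least $(p+1)/3$ leaves. By Eq. (1), the whole tree has $\Omega(k^r/\sqrt r)$ leaves.

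Let $\Pi=\prod_iw_i$, and define
$$\nu_i(s)=\begin{cases}b\Pi-bW\Pi/w_i&\text{if $s+b$ is even},\\ (b+1)W\Pi/w_i-b\Pi&\text{if $s+b$ is odd}.\end{cases}$$
These integers are positive because $W<w_i<(b+1)W/b$. The first case occurs $b+1$ times and the second $b$ times, so their sum is $T=b\Pi$.

The function $t\mapsto\sum_s\nu_i(s)\sigma(t,s)$ vanishes at $0$ by symmetry. From $t$ to $t+1$ it increases by $\nu_i(t)+\nu_i(t+1)=W\Pi/w_i$. The left side of Eq. (3) is thus $W\Pi\sum_ix_i$, which is zero on $Z_r$.

Finally, take the least even $r$ that gives at least $m$ leaves, and let $A$ consist of $m$ of them. $\square$

### 5.2 Scales with Abstention

With abstention, no choice of weights removes all ties: two types are tied if they agree wherever both are ranked. Instead we build an explicit tree that reads a type one score at a time.

**Lemma 4** *If $\perp\in S$, then $S$ has address systems with $\log_km+\frac12\log_k\log m+O(1)$ experts.*

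**Proof:** Write $S=\{1,\dots,h,\perp\}$, where $h=k-1\ge2$. Let $a$ be even and $r=a+2$. Set
$$w_r=w_{r-1}=2,\qquad w_\ell=\Bigl(\sum_{i>\ell}w_i\Bigr)-1\quad\text{for }\ell\le a .$$
All weights are integers and at least $2$.

For each string $p$ over $S$ of length at most $a$, we define a tree $\mathcal T(p)$ whose nodes all begin with $p$. If $p$ has length $a$, the tree is the single leaf $(p,1,h)$. If $p$ has length $\ell-1<a$, it has the following nodes of *level* $\ell$:
$$\begin{aligned}
\alpha_1&=(p,1,h,\dots,h),\\
\alpha_d&=(p,d,h,\dots,h,\perp)\qquad(2\le d\le h-1),\\
\beta&=(p,h,1,\dots,1).
\end{aligned}$$
They are arranged as follows.

* The root is $\alpha_1$, and $\alpha_1,\dots,\alpha_{h-1}$ form a path of left children.
* The left subtree of $\alpha_{h-1}$ is $\mathcal T(p,h)$.
* For $d\ge2$, the right subtree of $\alpha_d$ is $\mathcal T(p,d)$.
* The right child of $\alpha_1$ is $\beta$, whose left and right subtrees are $\mathcal T(p,\perp)$ and $\mathcal T(p,1)$.

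We claim that every node $y$ of $\mathcal T(p,s)$ satisfies
$$M_0(y,\alpha_d)=w_\ell\bigl(\sigma(s,d)-\theta\bigr),\qquad M_0(y,\beta)=w_\ell\bigl(\sigma(s,h)+\theta'\bigr) \tag{6}$$
for some $\theta,\theta'\in(0,1)$ depending on the nodes. Inspecting the four forms that $y$ can take shows that its entries after position $\ell$ include

1. an $h$,
2. a $1$ or a $\perp$, and
3. a ranked score below $h$, in a position other than the last.

Against $\alpha_d$, each position $i>\ell$ contributes $0$ or $-w_i$, and both cases occur by items 1 and 3. Against $\beta$, each contributes $0$ or $w_i$, and both cases occur by items 2 and 1. In either case the total has absolute value between $2$ and $(w_\ell+1)-2$. This proves Eq. (6).

Also, $M_0(\alpha_{d'},\alpha_d)=w_\ell$ for $d'>d$, and $M_0(\beta,\alpha_1)=-1$. In particular,
$$M_0(\alpha_{d'},\alpha_d)>0\ \text{ for }d'>d,\qquad M_0(\beta,\alpha_1)<0. \tag{7}$$
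By Eq. (6), $M_0(y,\alpha_d)$ is positive if $s>d$ and negative otherwise. Similarly, $M_0(y,\beta)$ is positive for $s=\perp$ and negative for $s=1$. Together with Eq. (7), these are all the signs required by Eq. (2). Since the margins are integers, the tree of the empty string satisfies Eq. (2). Its depth is at most $ka$.

Let $\Pi=\prod_iw_i$ and $T=h\Pi$. Put $\nu_i(s)=\Pi/w_i$ for ranked $s$, and $\nu_i(\perp)=T-h\Pi/w_i>0$. The left side of Eq. (3) is then $\Pi\sum_i\lambda(x_i)$. Since $\lambda(1)+\lambda(h)=0$, it vanishes on all leaves $(p,1,h)$ with $p\in Z_a$. By Eq. (1), there are $\Omega(k^r/\sqrt r)$ such leaves, and we finish as in Lemma 3. $\square$

### 5.3 The Lower Bound

**Theorem 4** *Assume ETH, and suppose that $\perp\in S$ or that $k$ is odd. Then $\mathrm{OPT}$ cannot be computed in time $2^{o(k^N/\sqrt N)}|I|^{O(1)}$.*

**Proof:** For $N\le\log_km+\frac12\log_k\log m+O(1)$ we have $k^N/\sqrt N=O(m)$. Apply Theorem 3 with Lemma 3 or Lemma 4. $\square$

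We can now say how many experts a polynomial-time algorithm can handle. Let
$$N^*(n)=\log_k\log n+\tfrac12\log_k\log\log n .$$

**Theorem 5** *For every constant $c$, inputs with $N\le N^*(n)+c$ can be ordered optimally in polynomial time. Under the assumptions of Theorem 4, this is impossible for inputs with $N\le N^*(n)+g(n)$, for any function $g$ tending to infinity.*

**Proof:** In the first case $k^N/\sqrt N=O(\log n)$, so Theorem 1 applies.

For the second, fix $q$ in the proof of Theorem 3. By Eq. (5), both $I$ and $I'$ have $\log n=\Theta(m)$. Hence both have at most $N^*(n)+O(1)$ experts, which is less than $N^*(n)+g(n)$ for large $m$. A polynomial-time algorithm for such inputs would decide satisfiability in time $2^{dm/q+o(m)}$ for every $q$, with $d$ independent of $q$. $\square$

## 6. Even Scales and Equal Weights

Theorem 4 does not cover scales of even size without abstention, and its proof uses unequal weights. For these two cases we prove bounds that are doubly exponential but do not match Theorem 1.

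**Theorem 6** *Assume ETH, and suppose that $\perp\notin S$. For some constant $c$, $\mathrm{OPT}$ cannot be computed in time $2^{o(k^N/N^c)}|I|^{O(1)}$.*

**Proof:** By Theorem 3, it suffices to give address systems with $\log_km+O(\log\log m)$ experts. Write $S=\{0,\dots,h\}$, and start with an even number $a$ of experts of weight $1$.

Note that if $t$ is a function on nodes with integer values in $[-a,a]$, then $O(\log a)$ extra experts can add $t(x)-t(y)$ to the margin. Use one two-valued expert for each binary digit of $t+a$, weighted by the corresponding power of two. Apply this to the number $\zeta(x)$ of zeros among the first $a$ scores. Each of these coordinates now contributes
$$\sigma(x_i,y_i)+[x_i=0]-[y_i=0]$$
to the margin between nodes, so the score $0$ behaves exactly like $\perp$.

Use the tree shape of Lemma 4, with $0$ in place of $\perp$. The first $a$ scores of $\alpha_d$ are $(p,d,0,\dots,0)$, those of $\beta$ are $(p,h,0,\dots,0)$, and those of a leaf are $p$. With $\delta=1/(4a^2)$, add the further margin
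$$J(x,y)=J_0(x,y)+\delta\,(t(x)-t(y))-3a\delta\,J_1(x,y),$$
whose parts are as follows.

* $J_0(\alpha,\beta)=1$ and $J_0(\alpha,\text{leaf})=J_0(\text{leaf},\beta)=\frac12$, for all nodes of these kinds.
* $t$ is $a+1-\ell$ on $\alpha$-nodes of level $\ell$, is $-(a+1-\ell)$ on $\beta$-nodes of level $\ell$, and is $0$ on leaves.
* $J_1(\alpha,\beta)$ is the Hamming distance between the binary expansions of the two levels.

Both $J_0$ and $J_1$ are antisymmetric and vanish on all other pairs. Each binary digit in $J_1$ involves only five classes. By Lemma 2 and the note above, $J$ needs $O(\log a)$ experts.

Within a level, $J$ vanishes between $\alpha$-nodes, and $J(\alpha,\beta)>1$. This gives Eq. (7). For Eq. (6), we need $J(\alpha,y)$ and $J(y,\beta)$ to lie in $(0,1)$ when $y$ is a leaf or has a larger level. There are three cases.

* If $y$ is a leaf, the value lies in $[\frac12,\frac12+a\delta]$.
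* If the two nodes are of the same kind, it is $\delta$ times the difference of their levels.
* Otherwise it lies in $[1-3a^2\delta,\,1-a\delta]$.

Thus Eq. (6) holds with $w_\ell=1$. All margins between nodes are multiples of $\delta$, so dividing the weights by $\delta$ gives Eq. (2).

Choose $A$ among the leaves in $Z_a$ that have the most frequent value of $\zeta$. There are $\Omega(k^a/a^{3/2})$ of them. Take $\nu_i(s)=1$ throughout. The first $a$ experts contribute zero to Eq. (3). Each other expert scores all of $A$ alike, so together they contribute a constant $\varphi$. If $\varphi\ne0$, cancel it with one more expert of weight $|\varphi|/h$, which gives every node the score $0$ if $\varphi>0$, and $h$ otherwise. The total number of experts is $a+O(\log a)$. $\square$

**Theorem 7** *Assume ETH. For every $S$ with $k\ge3$, $\mathrm{OPT}$ cannot be computed in time $2^{2^{o(N)}}|I|^{O(1)}$, even when all weights are equal.*

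**Proof:** Apply Lemma 2 to $\Gamma=\{0,\pm\mathbf e_1,\pm\mathbf e_2\}\subset\mathbb Z^2$, with the determinant as margin. Taking $a=\lceil\log_2m\rceil$ copies gives $O(\log m)$ experts of weight $\frac12$, with $M_0(x,y)=\sum_i\det(x_i,y_i)$ on $\Gamma^a$.

Use the complete binary tree with leaves $\{\pm\mathbf e_1\}^a$. The internal node for the prefix $p$ is $(p,\mathbf e_2,0,\dots,0)$, and its left subtree has prefix $(p,\mathbf e_1)$. This tree satisfies Eq. (2). We obtain Eq. (4) directly, by letting $F$ consist of the negatives of the elements of $Y$ and two copies of the zero string.

Run the construction of Sec. 4.2, giving the fences the zero address. Then replace each fence by a group of $\Lambda$ copies, and divide the first two lines in the definition of $K$ by $\Lambda^2$ and $\Lambda$ respectively. The zero address has margin zero against every address used. Hence no order with consecutive groups changes in value, and Theorem 2 still holds.

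Now $K$ takes values in $\{0,\pm1\}$, so all experts have weight $\frac12$. The input length is at most $2^{12m/q}$ for large $m$, and $2^{o(N)}=m^{o(1)}$. The proof of Theorem 3 applies. $\square$

## 7. Related Work

With equal weights and no abstention, the problem studied here is Kemeny's rule for ballots with at most $k$ indifference classes. Kemeny's rule is NP-hard (Bartholdi, Tovey, & Trick, 1989). It remains so for four voters (Dwork, Kumar, Naor, & Sivakumar, 2001), and even for three (Peters, 2026; Madarasi, 2026). These results concern linear orders, so the number of scores grows with the input. For a fixed scale, any constant number of voters is tractable.

The closest results to ours are Theorems 3 and 4 of Cohen et al. (1999), and the work of Zwicker (2018), who finds the same boundary between two and three levels for a family of Kemeny-like rules. Their reductions spend new experts on each constraint or arc, so they cannot give doubly exponential bounds in $N$.

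Other parameters of the problem have been studied by Betzler, Fellows, Guo, Niedermeier and Rosamond (2009). Karpinski and Schudy (2010) give bounds in terms of the optimal cost that are tight under ETH for weighted tournaments. Our lower bounds concern exact solutions only, and the disagreement admits a polynomial-time approximation scheme (Kenyon-Mathieu & Schudy, 2007). Doubly exponential lower bounds under ETH are known for other problems, such as Edge Clique Cover (Cygan, Pilipczuk, & Pilipczuk, 2016).

Several of our tools are borrowed. Lemma 1 is the argument of Conitzer (2006) on similar candidates. Lemma 2 is a construction in the style of McGarvey (1953), and its pair of three-valued experts appears in Cohen et al. Dynamic programming over the closed sets of a partial order is a standard method in sequencing (Schrage & Baker, 1978). Large groups that fix the outline of an order, with small groups choosing among the gaps, appear in the reductions of Conitzer and of Peters. The tree in Lemma 3 comes from pivoting in a tournament, as in Ailon, Charikar and Newman (2008). Packing equations into the digits of large numbers goes back at least to Karp (1972). What we add are the address systems, and a reduction that uses them to encode a whole formula with a constant number of further experts.

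## 8. Conclusions

We asked how far exact ordering remains tractable beyond two-valued experts. Under ETH, for scales of odd size and scales with abstention, the optimal dependence on the number of experts is $2^{\Theta(k^N/\sqrt N)}$. Polynomial time extends to $\log_k\log n+\frac12\log_k\log\log n+O(1)$ experts and no further.

Two gaps remain. For even scales without abstention, our bounds differ by a factor polynomial in $N$ in the exponent. For equal weights, we have shown that the dependence is doubly exponential, but have not determined the base of the inner exponential.

## References

Ailon, N., Charikar, M., & Newman, A. (2008). Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM, 55*(5).

Bartholdi, J., Tovey, C., & Trick, M. (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare, 6*, 157–165.

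Betzler, N., Fellows, M., Guo, J., Niedermeier, R., & Rosamond, F. (2009). Fixed-parameter algorithms for Kemeny rankings. *Theoretical Computer Science, 410*, 4554–4570.

Cohen, W., Schapire, R., & Singer, Y. (1999). Learning to order things. *Journal of Artificial Intelligence Research, 10*, 243–270. arXiv:1105.5464.

Conitzer, V. (2006). Computing Slater rankings using similarities among candidates. In *Proceedings of AAAI-06*.

Cygan, M., Pilipczuk, M., & Pilipczuk, M. (2016). Known algorithms for Edge Clique Cover are probably optimal. *SIAM Journal on Computing, 45*(1), 67–83.

Dwork, C., Kumar, R., Naor, M., & Sivakumar, D. (2001). Rank aggregation methods for the Web. In *Proceedings of WWW10*.

Hansel, G. (1966). Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris, 262*, A1088–A1090.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4), 512–530.

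Karp, R. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum Press.

Karpinski, M., & Schudy, W. (2010). Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament. arXiv:1006.4396.

Kenyon-Mathieu, C., & Schudy, W. (2007). How to rank with few errors. In *Proceedings of STOC 2007*.

Madarasi, P. (2026). The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

McGarvey, D. (1953). A theorem on the construction of voting paradoxes. *Econometrica, 21*(4), 608–610.

Peters, D. (2026). Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Schrage, L., & Baker, K. (1978). Dynamic programming solution of sequencing problems with precedence constraints. *Operations Research, 26*(3), 444–449.

Zwicker, W. (2018). Cycles and intractability in a large class of aggregation rules. *Journal of Artificial Intelligence Research, 61*. arXiv:1608.03999.
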